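# The Computational Price of Confidence in Adversarial $m$-Set Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the efficient high-probability guarantee of Bacchiocchi, Cesari and Colomboni for adversarial $m$-set bandits can be pushed. With $d$ items and $K=\binom dm$ actions, they obtain regret $O(\sqrt{dT\log(K/\delta)})$ in polynomial time, matching the exponential-time algorithm EXP3-KW. When the item losses are affine in $k$ known features, EXP3-KW replaces $d$ by $k$. We prove that, under the planted clique hypothesis, no polynomial-time algorithm can do the same. For every $\epsilon>0$, its regret must exceed $m^{1/4-\epsilon}\sqrt{kT\log(1/\delta)}$ with probability greater than $\delta$, even against an oblivious adversary. The exponent is exact: we give a polynomial-time algorithm with regret
$$O\Big(\sqrt{kT\log K}+m^{1/4}\sqrt{kT\log(1/\delta)}\Big)$$
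against adaptive non-anticipating adversaries. Efficiency therefore costs nothing in the $\log K$ term and a factor $m^{1/4}$ in the confidence term. We also prove an unconditional lower bound with the same exponent for families of $m$-sets accessed through a linear optimization oracle.

## 1 Introduction

In an adversarial $m$-set bandit, a learner repeatedly picks $m$ of $d$ items and sees only their total loss. This is a linear bandit with $K=\binom dm$ actions. The EXP3-KW algorithm of Zimmert and Lattimore (2022, Theorem 6) has regret $O(\sqrt{dT\log(K/\delta)})$ with probability $1-\delta$, but it enumerates the actions. Bacchiocchi, Cesari and Colomboni (2026), henceforth BCC, attain this rate in polynomial time and prove that it is minimax optimal.

Their lower bound rules out improvements for unstructured losses. EXP3-KW, however, also exploits structure, because its bound depends on the dimension of the losses. If each item is described by $k$ features and losses are affine in the features, its regret is $O(\sqrt{kT\log(K/\delta)})$, which is only logarithmic in the number of items. The action set has not changed, so linear optimization, weighted counting and weighted sampling remain easy. One might therefore expect this rate to be attainable efficiently too.

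We show that it is not, and we find the rate that is. Table 1 summarizes the results.

| Work | Regret | Running time |
|---|---|---|
| Zimmert and Lattimore (2022) | $O(\sqrt{kT\log K}+\sqrt{kTL})$ | Exponential |
| BCC | $O(\sqrt{dT\log K}+\sqrt{dTL})$ | Polynomial |
| **Theorem 2** | $O(\sqrt{kT\log K}+m^{1/4}\sqrt{kTL})$ | Polynomial |
| **Theorem 1** | more than $m^{1/4-\epsilon}\sqrt{kTL}$ | Every polynomial-time algorithm |

*Table 1: Regret with $k$ features at confidence $1-\delta$, where $L=\log(1/\delta)$. The last row assumes the planted clique hypothesis.*

There is a threshold at $\log(1/\delta)\approx\sqrt m$. Below it, our algorithm matches EXP3-KW up to a constant. Above it a gap opens, and it reaches $m^{1/4}$ at $\delta\approx1/K$, a confidence level that EXP3-KW obtains for free.

A second natural extension of BCC has no features but allows only some of the $m$-sets. For such families we prove, without any complexity assumption, that $Q$ calls to an optimization oracle leave a factor $(m/\log Q)^{1/4}$ in the confidence term (Theorem 3). For polynomial $Q$, this gap already appears at quasi-polynomially small $\delta$.

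## 2 Setting and problem formulation

**Actions and features.** Fix $1\le m\le d-1$. Let
$$\mathcal X=\{x\in\{0,1\}^d:\mathbf 1^\top x=m\},\qquad \mathcal P=\operatorname{conv}\mathcal X=\{\nu\in[0,1]^d:\mathbf 1^\top\nu=m\},$$
and $K=|\mathcal X|$. Item $i$ has a known feature vector $v_i\in\mathbb R^k$, which is the $i$-th column of $V\in\mathbb R^{k\times d}$.

**Protocol.** In round $t\le T$, the adversary chooses $b_t\in\mathbb R$ and $\vartheta_t\in\mathbb R^k$, which define
$$\ell_t=b_t\mathbf 1+V^\top\vartheta_t,\qquad\text{subject to } |x^\top\ell_t|\le1\ \text{ for all }x\in\mathcal X. \tag{1}$$
The learner draws $X_t\in\mathcal X$ and observes $Y_t=X_t^\top\ell_t$. An adaptive non-anticipating adversary may base $\ell_t$ on rounds $1,\dots,t-1$. An oblivious adversary fixes the whole sequence in advance. The regret is
$$R_T=\sum_{t=1}^TY_t-\min_{x\in\mathcal X}\sum_{t=1}^Tx^\top\ell_t .$$
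The case $V=I_d$ is the problem of BCC. We write $\mathbb E_t$ for expectation given the first $t-1$ rounds, and $L=\log(1/\delta)$ throughout.

**Weighted $m$-set distributions.** Let $F(\theta)=\log\sum_{x\in\mathcal X}e^{\theta^\top x}$. Its gradient and Hessian are the mean and covariance of the distribution proportional to $e^{\theta^\top x}$. The gradient lies in $\mathcal P\cap(0,1)^d$. It can be computed in $\operatorname{poly}(d)$ operations using elementary symmetric polynomials (BCC, Appendix D.2).

**Computation.** An algorithm receives $(V,m,T,L)$. It is *polynomial-time* if it runs in total time $\operatorname{poly}(d,k,T,L)$. Like BCC, we count operations on real numbers. Theorem 1 also holds for Turing machines (Appendix A). In each case the following standard hypothesis is read in the same model as the algorithm.

**Planted clique hypothesis.** *Fix $\zeta\in(0,1/2)$. No randomized polynomial-time test distinguishes, with both error probabilities tending to zero, $G(n,1/2)$ from $G(n,1/2)$ with a clique planted on $\lceil n^{1/2-\zeta}\rceil$ uniformly random vertices.*

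## 3 Original contributions

### 3.1 Lower bound

**Theorem (informal version of Theorem 1).** *Under the planted clique hypothesis, no polynomial-time algorithm guarantees $R_T\le m^{1/4-\epsilon}\sqrt{kT\log(1/\delta)}$ with probability $1-\delta$. This holds at every confidence level with $5\le\log(1/\delta)\le\operatorname{poly}(m)$.*

**Challenges and techniques.** BCC identify the quadratic leverage score as the obstacle to implementing EXP3-KW. Hardness of that score would rule out only one algorithm. We must instead extract a quadratic maximizer from an *arbitrary* learner, which never has to compute one.

We do so by running the learner on pure noise. Suppose that it rarely explores a direction in which some action extends far. An adversary can then hide a signal in that direction, and the learner misses it with probability greater than $\delta$. The second-moment matrix of the learner's actions must therefore define an ellipsoid that contains every action.

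This ellipsoid bounds all actions on the shorter half of its axes. We project the features onto the longer half and repeat. After logarithmically many steps, either we have seen an action with large $\|Vx\|_2$ or we know that none exists. Planted clique makes this distinction hard up to a factor of about $m^{1/4}$.

### 3.2 Upper bound

**Theorem (informal version of Theorem 2).** *A polynomial-time algorithm guarantees $R_T=O(\sqrt{kT\log K}+m^{1/4}\sqrt{kT\log(1/\delta)})$ with probability $1-\delta$ against adaptive non-anticipating adversaries.*

**Challenges and techniques.** We keep BCC's idea of an affine correction, which preserves weighted $m$-set distributions. Their correction has mean of order $d$, so we need a new one. A local search finds a sampling distribution together with an affine function $a$ of mean $O(k)$, such that $9\sqrt m\,a$ dominates the leverage score.

A union bound over comparators would now put the factor $m^{1/4}$ on $\log K$ as well. To avoid this, we show that $4a$ dominates a second quantity, which governs the curvature of $F$. We then track the estimation errors with an auxiliary exponential-weights sequence. The factor $\sqrt m$ enters only through one scalar martingale, so it multiplies only $\log(1/\delta)$.

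## 4 Related work

The closest work is BCC, which answers a question of Maiti et al. (2025). From it we take the affine correction and the family of feedback distributions in Lemma 1. Linear upper bounds on the estimator's variance were used earlier by Abernethy and Rakhlin (2009), and recently by Mayo (2026) for the Euclidean ball. Wen, Kveton and Ashkan (2015) study item features under semi-bandit feedback.

Several efficient methods pay for approximating an exploration design or a confidence ellipsoid (Awerbuch and Kleinberg, 2004; Dani, Hayes and Kakade, 2008; Hazan and Karnin, 2016). Kuroki et al. (2020) meet quadratic maximization over $m$-sets in best-set identification, and Rejwan and Mansour (2020) bypass it when there are no features. These works do not show that a loss is unavoidable. Recent hardness results concern other problems, namely robust bandits (Kosoy and Pathak, 2026) and tracking in online convex optimization (Assos, Brahmbhatt and Hazan, 2026). We know of no earlier computational lower bound on the confidence term of a bandit problem.

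Our change of measure follows Gerchinovitz and Lattimore (2016). Halving the axes of an ellipsoid resembles the decomposition of Nikolov, Talwar and Zhang (2013). Reductions from planted clique to sparse PCA go back to Berthet and Rigollet (2013). The factor $\sqrt m$ in Lemma 3 adapts the column-truncation argument of Chan, Papailiopoulos and Rubinstein (2015). Lemma 4 is a constrained form of the design iteration of Wynn (1970). The auxiliary sequence is the device of Nemirovski et al. (2009).

## 5 The polynomial-time regret rate

### 5.1 Lower bound for polynomial-time algorithms

Let $Z_1,\dots,Z_T$ be independent and uniform on $[-1,1]$. A *run* consists of the learner's private randomness, actions and feedback. Let $\mathbb P_0$ be the law of the run when every action has loss $Z_t/2$ in round $t$. The next two lemmas are proved in Appendix A.

**Lemma 1.** *Fix a learner, $L\ge5$, $T\ge12$, $\sigma>0$, a linear function $f$ on $\mathbb R^d$, and $x^\star\in\mathcal X$. Suppose that*
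$$\mathbb E_0\sum_{t=1}^Tf(X_t)^2\le\sigma^2T,\qquad \max_{x\in\mathcal X}|f(x)|\le\sigma\sqrt{T/L},\qquad f(x^\star)\ge64\sigma .$$
*Let $G$ be an event of the run with $\mathbb P_0(G)\ge3/4$, and put $\Delta=\sqrt{L/T}/(32\sigma)$. Give action $x$ the loss $Z_t/2-\Delta f(x)(1-Z_t^2)\in[-1,1]$ in round $t$. Then, with probability greater than $e^{-L}$, the event $G$ occurs and the regret against $x^\star$ is at least*
$$\frac{f(x^\star)}{512\,\sigma}\sqrt{TL}.$$

**Lemma 2.** *Let $A$ be the $\pm1$ adjacency matrix of a graph on $m$ vertices. Fix disjoint vertex sets $B_0,B_1,B_2$ of size $r=\lfloor m/3\rfloor$, and define $W\in\{\pm1\}^{r\times r^2}$ by*
$$W_{h,(i,j)}=A_{hi}A_{hj}\qquad(h\in B_0,\ i\in B_1,\ j\in B_2).$$
*Put $\rho=m\log^5m$. Each of the following holds with probability $1-o(1)$.*

1. *For $G(m,1/2)$, every column set $S$ with $|S|\le m$ has $\|W\mathbf 1_S\|_2^2\le\rho|S|$.*
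2. *With a planted clique of size $\lceil m^{1/2-\zeta}\rceil$, some $S^\star$ with $|S^\star|\le m$ has $\|W\mathbf 1_{S^\star}\|_2^2\ge4^{-5}m^{5/2-5\zeta}$.*

**Theorem 1.** *Assume the planted clique hypothesis and fix $\epsilon\in(0,1/4)$. Let $k,L,T$ be polynomially bounded integer functions of $m$, computable in time $\operatorname{poly}(m)$, with $k\ge m$, $L\ge5$ and $T\ge mkL$. Put $d=km^2$ and $\delta=e^{-L}$. For every polynomial-time algorithm and infinitely many $m$, there are $V\in\mathbb R^{k\times d}$ and a fixed loss sequence satisfying (1) such that*
$$\mathbb P\Big(R_T>m^{1/4-\epsilon}\sqrt{kT\log(1/\delta)}\Big)>\delta .$$

*Proof.* Write $\kappa=m^{1/4-\epsilon}$. Suppose that, for all large $m$, some polynomial-time learner satisfies
$$\mathbb P\big(R_T>\kappa\sqrt{kTL}\big)\le e^{-L} \tag{2}$$
for every $V$ and every fixed loss sequence. By averaging, (2) also holds for random sequences that are independent of the learner. We build a test for planted clique with $\zeta=\epsilon/5$.

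**The test.** Let $W_0$ be the matrix of Lemma 2. Given $W_j$ with $r_j\ge1$ rows, do the following.

1. Let $V$ be block diagonal with $n=\lfloor k/r_j\rfloor$ copies of $W_j$, padded with zero rows and columns to size $k\times d$. Then $nr_j\ge k/2$, and at least $m$ columns are zero.
2. Simulate $m^3k^5$ independent runs under $\mathbb P_0$. If some played action has $\|VX_t\|_2^2>\rho m$, answer "planted" and stop.
3. Let $\widehat M$ be the average of $VX_tX_t^\top V^\top$ over all rounds and runs. Its trace is at most $\rho m$, so one of its $n$ diagonal blocks has trace at most $\rho m/n$. Choose such a block.
4. Let the columns of $U$ be its top $\lfloor r_j/2\rfloor$ orthonormal eigenvectors, and set $W_{j+1}=U^\top W_j$.

When no rows remain, answer "not planted". There are at most $\log_2m$ levels, so the test runs in polynomial time.

**No planted clique.** Projections do not increase norms. On the event of Lemma 2(1), every level therefore has $\|W_j\mathbf 1_S\|_2^2\le\rho|S|$ for all $|S|\le m$. Summing over the blocks gives $\|Vx\|_2^2\le\rho m$ for every action. The test answers correctly.

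**Planted clique.** Fix a level and let $M=\mathbb E_0[T^{-1}\sum_tVX_tX_t^\top V^\top]$. Each column of $V$ has norm at most $\sqrt\rho$, so $\|Vx\|_2\le m\sqrt\rho$. By Hoeffding's inequality, all entries of $\widehat M-M$ have absolute value at most $\rho m/k^2$, except with probability $2k^2e^{-mk/2}$. Thus, with probability $1-o(1)$, we have $\|\widehat M-M\|_{\rm op}\le\rho m/k$ at every level.

Assume this event and that of Lemma 2(2), and suppose that the test never answers "planted". At level $j$, let
$$y_j=(I-UU^\top)W_j\mathbf 1_{S^\star}.$$
If $y_j\ne0$, let $\vartheta\in\mathbb R^k$ equal $y_j/\|y_j\|_2$ on the chosen block and zero elsewhere. The discarded eigenvalues are at most $2\rho m/(nr_j)\le4\rho m/k$. Hence
$$\vartheta^\top M\vartheta\le\sigma^2:=5\rho m/k .$$

Take $f(x)=\vartheta^\top Vx$, so that the losses of Lemma 1 have the form (1). Since $T\ge mkL$, we have $|f(x)|\le m\sqrt\rho\le\sigma\sqrt{T/L}$. Let $x^\star$ be the copy of $S^\star$ in the chosen block, completed to an $m$-set with zero columns. Then $f(x^\star)=\|y_j\|_2$.

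If $\|y_j\|_2>512\kappa\sigma\sqrt k$, then Lemma 1, with $G$ the sure event, contradicts (2). Therefore $\|y_j\|_2^2\le2^{21}\kappa^2\rho m$ at every level. By Pythagoras' theorem,
$$4^{-5}m^{5/2-\epsilon}\le\|W_0\mathbf 1_{S^\star}\|_2^2=\sum_j\|y_j\|_2^2=O\big(m^{5/2-2\epsilon}\log^6m\big).$$
This is false for large $m$. Both error probabilities of the test thus tend to zero, contradicting the hypothesis. ∎

### 5.2 Affine control of the variance

Given a positive definite $\Sigma\in\mathbb R^{k\times k}$, define
$$\|z\|^2=z^\top\Sigma^{-1}z,\qquad \Gamma(\nu)=\min_{c\in\mathbb R^k}\sum_{i=1}^d\nu_i(1-\nu_i)\|v_i-c\|^2\quad(\nu\in\mathcal P).$$
The next two lemmas are proved in Appendix B.

**Lemma 3.** *Let $\Sigma\succ0$, let $\mu\in\mathcal P$, and let $a$ be affine and nonnegative on $\mathcal P$. In $\operatorname{poly}(d,k)$ operations, one can either find $x\in\mathcal X$ with $\|V(x-\mu)\|^2>a(x)$, or certify that*
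$$\|V(\nu-\mu)\|^2\le9\sqrt m\,a(\nu)\quad\text{and}\quad\Gamma(\nu)\le4a(\nu)\qquad\text{for all }\nu\in\mathcal P .$$

For the upper bound we assume that the differences $v_i-v_j$ span $\mathbb R^k$, so that $k<d$. Otherwise some feature is an affine function of the others, and deleting it does not change (1). If no feature remains, the regret is zero.

**Lemma 4.** *Let $\mu\in\mathcal P\cap(0,1)^d$, $\gamma\in(0,1]$ and $\Lambda=48k/\gamma$. In $\operatorname{poly}(d,\log(1/\gamma))$ operations, one can list a distribution $\pi$ on $\mathcal X$ and compute an affine function $a$ with the following properties. Here $\bar\mu$ is the mean of $\pi$, and norms are taken with $\Sigma=\operatorname{Cov}_{X\sim\pi}(VX)\succ0$.*

- *(a) $|\ell^\top(\bar\mu-\mu)|\le\gamma$ whenever $\max_{x\in\mathcal X}|x^\top\ell|\le1$.*
- *(b) $a(\nu)=a_0+\sum_ic_i|\nu_i-x_{0,i}|$ for some $x_0\in\mathcal X$, $a_0\ge0$ and $c_i\in[0,\Lambda]$. Moreover, $a(\mu)\le96k$.*
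- *(c) For all $\nu\in\mathcal P$, $\|V(\nu-\mu)\|^2\le9\sqrt m\min\{a(\nu),\Lambda\}$ and $\Gamma(\nu)\le4\min\{a(\nu),\Lambda\}$.*
- *(d) $\|V(x-\mu)\|^2\le\Lambda$ for every $x$ in the support of $\pi$.*

### 5.3 Algorithm and matching upper bound

Since $\mathbf 1^\top\nu=m$ on $\mathcal P$, we may write $a(\nu)=\mathbf a^\top\nu$. Up to a common additive constant, $\mathbf a_i=\pm c_i$. Set
$$\eta=\sqrt{\frac{\log K}{kT}},\qquad\beta=m^{-1/4}\sqrt{\frac L{kT}},\qquad\lambda=64(\eta+\sqrt m\,\beta),\qquad\gamma=48k\lambda .$$

**Algorithm 1.** If $\gamma>1$, play arbitrarily. Otherwise, set $\theta_1=\mathbf 0$ and, for $t=1,\dots,T$:

1. Compute $\mu_t=\nabla F(\theta_t)$.
2. Apply Lemma 4 to $(\mu_t,\gamma)$ to obtain $\pi_t$, $\bar\mu_t$, $\Sigma_t$ and $\mathbf a_t$.
3. Draw $X_t\sim\pi_t$ and observe $Y_t$.
4. Set $\widehat\vartheta_t=\Sigma_t^{-1}V(X_t-\bar\mu_t)Y_t$ and $\widehat\ell_t=V^\top\widehat\vartheta_t$.
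5. Set $\theta_{t+1}=\theta_t-\eta\widehat\ell_t+\eta\lambda\mathbf a_t$.

**Theorem 2.** *There is a universal constant $C$ such that, for all $d,m,V,T$ and $\delta\in(0,1)$, and every adaptive non-anticipating adversary, Algorithm 1 satisfies*
$$R_T\le C\Big(\sqrt{kT\log K}+m^{1/4}\sqrt{kT\log(1/\delta)}\Big)$$
*with probability at least $1-\delta$. Each round takes $\operatorname{poly}(d,\log T)$ operations.*

*Proof sketch.* Define $\theta'_t$ by $\theta_t+\theta'_t=-\eta\sum_{s<t}\ell_s$. The potential $F(\theta_t)+F(\theta'_t)$ controls all comparators at once. After dividing by $\eta$, the correction costs $\lambda a_t(\mu_t)=O(\lambda k)$ in the first term. It earns $\lambda a_t(\nu_t)$ in the second, where $\nu_t$ is the mean of the auxiliary weights. By Lemma 4(c), this pays for the auxiliary curvature and variance. Appendix C gives the proof. ∎

Theorems 1 and 2 determine the rate. Take parameters as in Theorem 1 with $k\ge2m$, $\delta\le2^{-36}$ and $T$ a sufficiently large polynomial. Consider the worst case over instances with at most $km^2$ items. The lower bound of BCC (Theorem 2), applied to $V=I_k$, gives $\Omega(\sqrt{kT(m+L)})$ for every algorithm. The optimal regret is therefore
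$$\sqrt{kT\,(m+L)}\ \ \text{with unlimited computation},\qquad \sqrt{kT\,(m+\sqrt m\,L)}\ \ \text{in polynomial time}.$$
The first rate is exact up to logarithms. The second is exact up to $m^{\epsilon}$, under the planted clique hypothesis.

### 5.4 An unconditional lower bound for constrained $m$-sets

Now let $V=I_d$, and restrict both the learner and the comparator to a family $\mathcal A\subseteq\mathcal X$. The learner knows a subfamily $\mathcal D\subseteq\mathcal A$. It may call an oracle that maps $\theta$ to a maximizer of $\theta^\top x$ over $\mathcal A$. Ties are broken by a fixed order that puts $\mathcal D$ first. The learner may play any action in $\mathcal D$ and any action returned by the oracle. Its computation is otherwise unlimited.

**Theorem 3.** *There is a universal $c>0$ such that the following holds. Let $m\ge2^{13}$, $d=2m$, $L\ge5$ and $T\ge m^2L$. Let $Q\ge1$ satisfy $q:=\log(16Q)\le m/2$. There is an explicit family $\mathcal D$ with $\log|\mathcal D|=O(\sqrt{mq}\log m)$ such that every learner making at most $Q$ oracle calls has*
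$$\mathbb P\Big(R_T\ge c\,(m/q)^{1/4}\sqrt{dT\log(1/\delta)}\Big)>\delta$$
*for some $\mathcal A=\mathcal D\cup\{x^\star\}$ and some fixed loss sequence.*

The proof is in Appendix D. On these families, EXP3-KW has regret $O\big(\sqrt{dT(\sqrt{mq}\log m+L)}\big)$. For $Q=\operatorname{poly}(m)$, the ratio is unbounded once $L=\omega(\log^2m)$, and it grows to order $(m/\log m)^{1/4}$. We do not claim a matching upper bound in this model.

## Appendix A. Proofs from Section 5.1

**Proof of Lemma 1.** For $|u|\le1/16$, let $p_u$ be the law of $Z_1/2+u(1-Z_1^2)$. BCC (Appendix E.1) prove that $p_u$ is supported on $[-1/2,1/2]$ and that $\mathrm{KL}(p_0\|p_u)\le80u^2$.

Let $\mathbb P_1$ be the law of the run under the stated losses. Since $\Delta|f(x)|\le1/32$, the chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le80\Delta^2\sigma^2T\le L/12 .$$
Let $E$ be the intersection of $G$ with the two events
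$$\sum_t|f(X_t)|\le4\sigma T\qquad\text{and}\qquad\#\{t:|Y_t|\le1/4\}\ge T/4 .$$
Under $\mathbb P_0$, the first fails with probability at most $1/4$, by the Cauchy–Schwarz and Markov inequalities. The second fails with probability at most $e^{-T/8}\le1/4$, by Hoeffding's inequality. So $\mathbb P_0(E)\ge1/4$.

Data processing gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\ge\mathbb P_0(E)\log(1/\mathbb P_1(E))-\log2$. Since $L\ge5$,
$$\mathbb P_1(E)\ge e^{-L/3}/16>e^{-L}.$$

Under $\mathbb P_1$, the inequality $|Y_t|\le1/4$ implies $|Z_t|\le9/16$, and so $1-Z_t^2\ge1/2$. On $E$, the regret against $x^\star$ is therefore
$$\Delta\sum_t(1-Z_t^2)\big(f(x^\star)-f(X_t)\big)\ge\Delta T\Big(\frac{f(x^\star)}8-4\sigma\Big)\ge\frac{\Delta Tf(x^\star)}{16}=\frac{f(x^\star)}{512\sigma}\sqrt{TL}.\qquad∎$$

**Proof of Lemma 2.** We use the following case of the restricted isometry theorem for bounded orthonormal systems (Foucart and Rauhut, 2013, Theorem 12.31). Let $W\in\{\pm1\}^{r\times N}$ have i.i.d. rows with identity second-moment matrix. There is a universal $c'>0$ such that, with probability at least $1-N^{-\log^3N}$, every $y$ with at most $c'r/\log^4N$ nonzero entries satisfies $\|Wy\|_2^2\le2r\|y\|_2^2$.

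For $G(m,1/2)$, different rows of $W$ use disjoint sets of edges. Within a row, the entries are distinct products of independent signs. The theorem thus applies with $N=r^2$. Split $S$ into $O(\log^4m)$ parts of admissible size. The Cauchy–Schwarz inequality gives $\|W\mathbf 1_S\|_2^2=O(r\log^4m)\,|S|\le\rho|S|$ for large $m$.

In the planted case, with probability $1-o(1)$, each $B_i$ contains at least $s=\lceil m^{1/2-\zeta}/4\rceil$ clique vertices. Choose $s$ of them in each of $B_1$ and $B_2$, and let $S^\star$ consist of the resulting $s^2\le m$ pairs. Every clique vertex of $B_0$ indexes a coordinate of $W\mathbf 1_{S^\star}$ equal to $s^2$. Hence $\|W\mathbf 1_{S^\star}\|_2^2\ge s^5$. ∎

**Finite precision.** On a Turing machine, the learner reads its feedback bit by bit, and the test generates the bits of $Z_t/2$ on demand. The only other non-rational step is the eigendecomposition. The proof needs just a matrix $U$ with orthonormal columns, on whose orthogonal complement the chosen block of $\widehat M$ is $O(\rho m/k)$. It also tolerates rounding $U^\top W_j$ to $O(\log m)$ bits, so that each $\|W_j\mathbf 1_S\|_2$ changes by at most $1/m$ per level. A standard approximate eigensolver provides this in polynomial time. After doubling $\rho$, only constants change.

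## Appendix B. Proofs from Section 5.2

**Proof of Lemma 3.** Let $\langle\cdot,\cdot\rangle$ be the inner product of $\|\cdot\|$. Call $x\in\mathcal X$ a *violator* if $\|V(x-\mu)\|^2>a(x)$. Find by sorting a minimizer $x_0$ of $a$ over $\mathcal X$.

A *swap* $e=(i,j)$ adds an item $i\notin x_0$ and removes an item $j\in x_0$. It changes $Vx$ by $z_e=v_i-v_j$, and it changes $a$ by some $c_e\ge0$. A matching $E$ of swaps defines an action $x_E$. Every action arises from a matching with at most $m$ swaps. We run three tests and stop if one finds a violator.

*Test 1.* Check $x_0$.

*Test 2.* Find a maximum-weight matching $E$ for the weights $\|z_e\|^2-4c_e$. Suppose that $\sum_{e\in E}\|z_e\|^2>4a(x_E)$. Choose signs one at a time so that $\|\sum_e\pm z_e\|^2\ge\sum_e\|z_e\|^2$, and split $E$ by sign into $E_+$ and $E_-$. Then $\|V(x_{E_+}-x_{E_-})\|^2>4a(x_E)$. Since $a(x_{E_\pm})\le a(x_E)$, the triangle inequality shows that one of these two actions is a violator. If the test passes, then
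$$\sum_{e\in E}\|z_e\|^2\le4a(x_E)\qquad\text{for every matching }E. \tag{3}$$

*Test 3.* For each swap with $z_e\ne0$, put $f_e(x)=\langle z_e,V(x-\mu)\rangle/\|z_e\|$ and maximize $f_e^2-a$ over $\mathcal X$. A positive value gives a violator, by the Cauchy–Schwarz inequality.

This maximization takes polynomial time. Since $f_e^2=\max_s(2sf_e-s^2)$, it suffices to list a maximizer of $2sf_e-a$ for each real $s$. The order of the coefficients of this affine function changes at $O(d^2)$ values of $s$. We sort once in each resulting interval. By continuity, the action found is also optimal at the endpoints.

*The first inequality.* Suppose that all tests pass, and let $x=x_E$. Both $|f_e(x)|$ and $|f_e(x_0)|$ are at most $\sqrt{a(x)}$. By (3),
$$\|V(x-x_0)\|^2=\sum_{e\in E,\,z_e\neq0}\|z_e\|\big(f_e(x)-f_e(x_0)\big)\le2\sqrt{a(x)}\,\sqrt{4m\,a(x)}=4\sqrt m\,a(x).$$
Test 1 then gives $\|V(x-\mu)\|\le(2m^{1/4}+1)\sqrt{a(x)}$. This proves the first inequality on $\mathcal X$, and convexity extends it to $\mathcal P$.

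*The second inequality.* Let $y_i=|\nu_i-x_{0,i}|$ and $s=\sum_{i\notin x_0}y_i=\sum_{j\in x_0}y_j$. If $s=0$, then $\Gamma(\nu)=0$. Otherwise, the weights $y_iy_j/s$ form a fractional bipartite matching with degrees $y_i\le1$. It is a mixture of matchings $E$, and under this mixture $x_E$ has mean $\nu$. Put $c=\sum_{j\in x_0}y_jv_j/s$. Averaging (3) and expanding around $c$ gives
$$4a(\nu)\ge\sum_{i\notin x_0,\ j\in x_0}\frac{y_iy_j}s\|v_i-v_j\|^2=\sum_{i=1}^dy_i\|v_i-c\|^2\ge\Gamma(\nu),$$
because $y_i\ge\nu_i(1-\nu_i)$. ∎

**Proof of Lemma 4.** Write $z_x=V(x-\mu)$ and $w_i=\mu_i(1-\mu_i)$. Each action gives two *atoms*, whose load vectors in $\mathbb R^{\{0,\dots,d\}}$ are
$$g(x,1)=\Big(1,\frac{|x_1-\mu_1|}{w_1},\dots,\frac{|x_d-\mu_d|}{w_d}\Big),\qquad g(x,2)=\Big(\frac1\gamma,0,\dots,0\Big).$$
We maintain a nonnegative measure $\omega$ on atoms, together with
$$M=\sum_{x,j}\omega(x,j)z_xz_x^\top,\qquad l=\sum_{x,j}\omega(x,j)g(x,j).$$
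It is normalized by $\|l\|_p=1$, where $p=1+\log_2(d+1)$. In particular, its total mass $|\omega|$ is at most $1$, and its type-2 mass is at most $\gamma$.

Initially, spread mass $\gamma$ uniformly over the type-2 atoms of one action and all its single swaps. There are at most $d^2$ of these. The resulting matrix $M_0$ is positive definite by the spanning assumption. Every $z_x$ is a signed sum of at most $2m+1$ of the initial vectors. Hence every normalized $\omega$ satisfies
$$M\preceq(2m+1)^2d^2\gamma^{-1}M_0. \tag{4}$$

*The candidate distribution.* Let $y=\sum_x\omega(x,1)(x-\mu)$. Then $|y_i|\le w_il_i\le w_i$ and $\mathbf 1^\top y=0$, so $\mu-y/(2-|\omega|)\in\mathcal P$. Systematic sampling gives a distribution $\pi'$ on at most $d$ actions with this mean. Forgetting the types, set
$$\pi=\tfrac12\omega+\big(1-\tfrac12|\omega|\big)\pi'.$$
Then $\bar\mu-\mu=\frac12\sum_x\omega(x,2)(x-\mu)$, which proves (a). By the Cauchy–Schwarz inequality, $\bar z=V(\bar\mu-\mu)$ satisfies $\bar z\bar z^\top\preceq\gamma M/4$. Therefore
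$$\Sigma\succeq M/2-\bar z\bar z^\top\succeq M/4. \tag{5}$$

*The candidate function.* Define prices $\alpha_i=l_i^{p-1}+1/(d+1)$. Hölder's inequality gives $\sum_i\alpha_i\le(d+1)^{1/p}+1\le3$. Let $\bar a(x)=16k\,\alpha^\top g(x,1)$.

On $\mathcal X$ we have $|x_i-\mu_i|=x_i(1-\mu_i)+(1-x_i)\mu_i$. This is affine in $x$ and equals $2w_i$ at $x=\mu$. Thus $\bar a$ extends affinely to $\mathcal P$, with $\bar a(\mu)\le96k$.

Let $x_0$ minimize $\bar a$. Subtracting the $m$-th smallest coefficient from all coefficients, write $\bar a(\nu)=\bar a(x_0)+\sum_i\bar c_i|\nu_i-x_{0,i}|$ with $\bar c_i\ge0$. Define $a$ by replacing each $\bar c_i$ with $c_i=\min\{\bar c_i,\Lambda\}$. Then $\min\{\bar a,\Lambda\}\le a\le\bar a$ on $\mathcal X$, and (b) holds.

*The search.* Apply Lemma 3 to $a$ and to the constant function $\Lambda$, and check (d) directly. If no violation is found, then (c) and (d) hold, and we stop.

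Otherwise, we have an action $x$ with $\|z_x\|^2>\min\{\bar a(x),\Lambda\}$. Note that $\Lambda\ge16k\,\alpha^\top g(x,2)$. By (5), one of the two atoms of $x$ has a load $g$ with
$$z_x^\top M^{-1}z_x>4k\,\alpha^\top g .$$
Add mass $\xi/(\alpha^\top g)$ to this atom, where $\xi=1/(p(d+1)^2)$. This multiplies $\det M$ by at least $1+4k\xi$.

The increment $h$ of $l$ satisfies $\alpha^\top h=\xi$ and $\|h\|_p\le\|h\|_1\le(d+1)\xi$. The standard smoothness inequality for $p\ge2$ gives
$$\|l+h\|_p^2\le1+2\sum_il_i^{p-1}h_i+(p-1)\|h\|_p^2\le1+3\xi .$$
Now renormalize $\omega$. Since $4k\xi\le1$, the net increase of $\log\det M$ is at least
$$\log(1+4k\xi)-\tfrac k2\log(1+3\xi)\ge k\xi/2 .$$
By (4), the search stops after $O(\xi^{-1}\log(d/\gamma))$ steps. Each step adds at most one atom. ∎

## Appendix C. Proof of the upper bound

Write $\operatorname{osc}(h)=\max_ih_i-\min_ih_i$.

**Lemma 5.** *If $\nu=\nabla F(\theta)$ and $\operatorname{osc}(h)\le1/2$, then*
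$$F(\theta+h)\le F(\theta)+\nu^\top h+2\min_{c\in\mathbb R}\sum_i\nu_i(1-\nu_i)(h_i-c)^2 .$$

*Proof.* For $s\in[0,1]$, let $\nu(s)$ and $J$ be the gradient and Hessian of $F$ at $\theta+sh$. The diagonal entries of $J$ are $w_i(s)=\nu_i(s)(1-\nu_i(s))$, and its rows sum to zero. For $i\ne j$, the entry $J_{ij}$ is a positive multiple of $e_{m-2}e_m-e_{m-1}^2$, where the $e_n$ are the elementary symmetric polynomials of the other $d-2$ weights. By Newton's inequalities, $J_{ij}\le0$.

It follows that $|w_i'(s)|\le|(Jh)_i|\le w_i(s)\operatorname{osc}(h)$, so $w_i(s)\le e^{1/2}w_i(0)\le2w_i(0)$. For every $c$,
$$h^\top Jh=\sum_{i<j}|J_{ij}|(h_i-h_j)^2\le2\sum_iw_i(s)(h_i-c)^2 .$$
Taylor's formula completes the proof. ∎

**Proof of Theorem 2.** If $\gamma>1$, then $R_T\le2T\le96k\lambda T$, which has the claimed order. Assume $\gamma\le1$. Then
$$\Lambda=1/\lambda\ge48,\qquad\eta\Lambda\le1/64,\qquad\sqrt m\,\beta\Lambda\le1/64 . \tag{6}$$
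The running time follows from Lemma 4, because $\log(1/\gamma)=O(\log(dT))$. Below, $\|\cdot\|$ and $\Gamma$ refer to $\Sigma_t$.

*The estimator.* By (1), $\mathbb E_t\widehat\vartheta_t=\vartheta_t$. Lemma 4(d) gives $\|V(X_t-\bar\mu_t)\|\le2\sqrt\Lambda$. Since $|Y_t|\le1$, every $z\in\mathbb R^k$ satisfies
$$\mathbb E_t(z^\top\widehat\vartheta_t)^2\le\|z\|^2,\qquad|z^\top\widehat\vartheta_t|\le2\sqrt\Lambda\,\|z\|. \tag{7}$$
Let $H_t(\nu)=\min_c\sum_i\nu_i(1-\nu_i)(\widehat\ell_{t,i}-c)^2$. By (7) and Lemma 4(c),
$$\mathbb E_tH_t(\nu)\le\Gamma(\nu)\le4a_t(\nu),\qquad H_t(\nu)\le4\Lambda\Gamma(\nu)\le16\Lambda^2 . \tag{8}$$

Apply $\Gamma(\nu)\le4\Lambda$ with $\nu_i=\nu_j=1/2$ and all other coordinates in $\{0,1\}$. This gives $\|v_i-v_j\|^2\le32\Lambda$, so $\operatorname{osc}(\widehat\ell_t)\le12\Lambda$. Also $\operatorname{osc}(\lambda\mathbf a_t)\le2$. By (6), Lemma 5 applies to both $\eta\widehat\ell_t$ and $-\eta\widehat\ell_t+\eta\lambda\mathbf a_t$.

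*Two potentials.* For the analysis only, set $\theta'_1=\mathbf 0$ and
$$\widetilde\theta_t=\theta'_t-\eta\ell_t-\eta\lambda\mathbf a_t,\qquad\nu_t=\nabla F(\widetilde\theta_t),\qquad\theta'_{t+1}=\widetilde\theta_t+\eta\widehat\ell_t .$$
The vector $\nu_t$ is determined before $X_t$ is drawn. We have $\theta_{T+1}+\theta'_{T+1}=-\eta\sum_t\ell_t$. Since $F(\mathbf 0)=\log K$ and $F(\theta)\ge\theta^\top x$ for every action $x$,
$$R_T\le\frac{2\log K}\eta+\sum_{t=1}^TI_t,\qquad I_t:=Y_t+\frac{F(\theta_{t+1})-F(\theta_t)+F(\theta'_{t+1})-F(\theta'_t)}\eta . \tag{9}$$

Lemma 4(b) gives $\sum_i\mu_{t,i}(1-\mu_{t,i})c_i^2\le\Lambda a_t(\mu_t)$. By Lemma 5, $\lambda\Lambda=1$ and $4\eta\le1$,
$$\frac{F(\theta_{t+1})-F(\theta_t)}\eta\le-\mu_t^\top\widehat\ell_t+2\lambda a_t(\mu_t)+4\eta H_t(\mu_t).$$
For the auxiliary sequence, convexity gives $F(\widetilde\theta_t)-F(\theta'_t)\le\nu_t^\top(\widetilde\theta_t-\theta'_t)$. Applying Lemma 5 at $\widetilde\theta_t$ then gives
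$$\frac{F(\theta'_{t+1})-F(\theta'_t)}\eta\le\nu_t^\top(\widehat\ell_t-\ell_t)-\lambda a_t(\nu_t)+2\eta H_t(\nu_t).$$
Adding these bounds and using Lemma 4(a), we obtain
$$I_t\le D_t+N_t+\gamma+2\lambda a_t(\mu_t)-\lambda a_t(\nu_t),$$
where
$$D_t=(\nu_t-\mu_t)^\top(\widehat\ell_t-\ell_t)+Y_t-\bar\mu_t^\top\ell_t,\qquad N_t=4\eta H_t(\mu_t)+2\eta H_t(\nu_t).$$

*Concentration.* Since $\mathbf 1^\top(\nu_t-\mu_t)=0$, we have $\mathbb E_tD_t=0$. By (7) and Lemma 4(c),
$$\mathbb E_tD_t^2\le18\sqrt m\,a_t(\nu_t)+2,\qquad|D_t|\le6m^{1/4}\Lambda+4\le7\sqrt m\,\Lambda .$$
By (8), $0\le N_t\le96\eta\Lambda^2$. So (6) implies $2\beta|D_t|\le1$ and $2\beta N_t\le1$.

We use the Cauchy–Schwarz inequality, $e^u\le1+u+u^2$ on $[-1,1]$, and $e^u\le1+2u$ on $[0,1]$. These give
$$\log\mathbb E_te^{\beta(D_t+N_t)}\le2\beta^2\mathbb E_tD_t^2+2\beta\,\mathbb E_tN_t .$$
With (8), this yields
$$\frac1\beta\log\mathbb E_te^{\beta I_t}\le(36\sqrt m\,\beta+16\eta-\lambda)\,a_t(\nu_t)+(32\eta+2\lambda)\,a_t(\mu_t)+4\beta+\gamma .$$
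The first coefficient is negative, $a_t\ge0$, and $a_t(\mu_t)\le96k$. The right-hand side is therefore at most $337k\lambda$.

Iterating over $t$ and applying Markov's inequality, we get $\sum_tI_t\le337k\lambda T+L/\beta$ with probability at least $1-\delta$. By (9),
$$R_T\le\frac{2\log K}\eta+\frac L\beta+337\cdot64\,kT(\eta+\sqrt m\,\beta).$$
Substituting $\eta$ and $\beta$ proves the theorem. ∎

## Appendix D. Proof of Theorem 3

**The family.** Arrange the items in $m$ pairs $(i^+,i^-)$. Let $s$ be the smallest integer with $s\ge\sqrt{2mq}$ and $m-s$ even. Since $q\le m/2$, we have $s\le m$.

An action of $\mathcal D$ chooses $s$ pairs and takes one item from each. It lists the other pairs in increasing order, and takes both items of every pair in either the first or the second half of this list. It thus has $m$ items, and $|\mathcal D|\le2(2m)^s$.

For $u\in\{\pm1\}^m$, let $x^u$ take from pair $i$ the item with sign $u_i$. Put $f_u(x)=\sum_iu_i(x_{i^+}-x_{i^-})$. Then $f_u(x^u)=m$ and $|f_u|\le m$ on $\mathcal X$. For uniform $u$ and any fixed $x\in\mathcal D$, we have $\mathbb E_uf_u(x)^2=s$.

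**One query rarely reveals $x^u$.** Fix $\theta$ and let $\phi_i=(\theta_{i^+}-\theta_{i^-})/2$. Let $\tau$ be the $s$-th largest $|\phi_i|$, and let $\phi'$ be $\phi$ clipped to $[-\tau,\tau]$. Choose $s$ pairs with the largest $|\phi_i|$ and take the better item from each. Averaging over the two ways of completing this to an action of $\mathcal D$ gives
$$\max_{x\in\mathcal D}\theta^\top x\ge\tfrac12\theta^\top\mathbf 1+\|\phi-\phi'\|_1+s\tau .$$
On the other hand,
$$\theta^\top x^u\le\tfrac12\theta^\top\mathbf 1+\|\phi-\phi'\|_1+u^\top\phi'.$$
So $x^u$ strictly beats $\mathcal D$ only if $u^\top\phi'>s\tau$. This is impossible when $\tau=0$. Otherwise, by Hoeffding's inequality, it has probability at most $e^{-s^2/(2m)}\le1/(16Q)$ over $u$.

**Putting it together.** Run the learner with the oracle for $\mathcal D$ alone. It then plays only in $\mathcal D$, and under $\mathbb P_0$ its run does not depend on $u$. Let $G_u$ be the event that $x^u$ strictly beats $\mathcal D$ on none of its queries. Then
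$$\mathbb E_u\mathbb P_0(G_u^c)\le1/16,\qquad\mathbb E_u\mathbb E_0\sum_tf_u(X_t)^2=sT .$$
By Markov's inequality, some $u$ satisfies both $\mathbb P_0(G_u)\ge3/4$ and $\mathbb E_0\sum_tf_u(X_t)^2\le2sT$.

Apply Lemma 1 with $f=f_u$, $x^\star=x^u$, $\sigma^2=2s$ and $G=G_u$. Its conditions hold because $T\ge m^2L$ and $m\ge2^{13}$. With probability greater than $\delta$, the event $G_u$ occurs and the regret against $x^u$ is at least
$$\frac m{512\sqrt{2s}}\sqrt{TL}\ge c\,(m/q)^{1/4}\sqrt{dTL}.$$
On $G_u$, the run coincides with the run that uses the oracle for $\mathcal D\cup\{x^u\}$. The same bound therefore holds on that family. By averaging, it holds for some fixed value of $Z_1,\dots,Z_T$. ∎

## References

- J. Abernethy and A. Rakhlin. Beating the adaptive bandit with high probability. COLT, 2009.
- A. Assos, A. Brahmbhatt and E. Hazan. Tracking a small set of experts in online convex optimization. arXiv:2610.20416, 2026.
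- B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback. STOC, 2004.
- F. Bacchiocchi, T. Cesari and R. Colomboni. An efficient minimax-optimal algorithm for adversarial $m$-set bandits. arXiv:2608.12231, 2026.
- Q. Berthet and P. Rigollet. Computational lower bounds for sparse PCA. arXiv:1304.0828, 2013.
- S. O. Chan, D. Papailiopoulos and A. Rubinstein. On the worst-case approximability of sparse PCA. arXiv:1507.05950, 2015.
- V. Dani, T. Hayes and S. Kakade. Stochastic linear optimization under bandit feedback. COLT, 2008.
- S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing.* Birkhäuser, 2013.
- S. Gerchinovitz and T. Lattimore. Refined lower bounds for adversarial bandits. NeurIPS, 2016.
- E. Hazan and Z. Karnin. Volumetric spanners: an efficient exploration basis for learning. JMLR, 2016.
- V. Kosoy and V. Pathak. On the computational tractability of robust bandits. arXiv:2610.08740, 2026.
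- Y. Kuroki, L. Xu, A. Miyauchi, J. Honda and M. Sugiyama. Polynomial-time algorithms for multiple-arm identification with full-bandit feedback. Neural Computation, 2020.
- A. Maiti, Z. Fan, K. Jamieson, L. Ratliff and G. Farina. Efficient near-optimal algorithm for online shortest paths in directed acyclic graphs with bandit feedback against adaptive adversaries. COLT, 2025.
- J. J. Mayo. Curvature-matched exploration: high-probability $\widetilde O(\sqrt{dT})$ regret for adversarial linear bandits on the Euclidean ball. arXiv:2611.37836, 2026.
- A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro. Robust stochastic approximation approach to stochastic programming. SIAM Journal on Optimization, 2009.
- A. Nikolov, K. Talwar and L. Zhang. The geometry of differential privacy: the sparse and approximate cases. STOC, 2013.
- I. Rejwan and Y. Mansour. Top-$k$ combinatorial bandits with full-bandit feedback. ALT, 2020.
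- Z. Wen, B. Kveton and A. Ashkan. Efficient learning in large-scale combinatorial semi-bandits. ICML, 2015.
- H. P. Wynn. The sequential generation of D-optimum experimental designs. Annals of Mathematical Statistics, 1970.
- J. Zimmert and T. Lattimore. Return of the bias: almost minimax optimal high probability bounds for adversarial linear bandits. COLT, 2022.
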